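# A short proof of privacy-preserving multicalibration

Claude

*Autonomous unpublished manuscript*

**Abstract**

A predictor built from personal data should protect the people in its training set and be calibrated for the groups it is applied to. Fishman, Mugunthan and Tanzer state that any predictor can be post-processed, under pure differential privacy, to have multicalibration error $O(\sqrt{\ln(|C|/\beta)/(m\epsilon)})$. We prove this privacy and calibration guarantee in full, from first principles, using one exponential mechanism and a geometric series. Their theorem also claims a running time, which we do not attain. We show that this clause is false, whether time counts records read or calls to an oracle of bounded precision. Our mechanism can take exponential time.

## 1 Introduction

*Multicalibration* [8] asks that a predictor's scores be trustworthy within every group in a collection $C$. Enforcing it requires sensitive attributes and outcomes, so the procedure that enforces it should be *differentially private* [4].

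The main theorem of Fishman, Mugunthan and Tanzer [6, Theorem 1] asserts that an $(\epsilon,0)$-private algorithm produces, with probability $1-\beta$, an $(\alpha,\gamma)$-multicalibrated predictor with minimum size $m$, where

$$\alpha=O\left(\sqrt{\frac{\ln\frac{|C|}{\beta}+\ln|C|}{m\epsilon}}\right),\tag{1}$$

and that it does so in time

$$O\left(\frac{|C|}{\gamma}\sqrt{\frac{m\epsilon}{\ln\frac{|C|}{\beta}+\ln|C|}}\right).\tag{2}$$

Their algorithm corrects the predictor one update at a time and pays for each update in privacy. Its analysis combines the Numeric Sparse theorems [5] with the convergence argument of [8]. That analysis relies on an incorrect bound on the number of updates (see Section 3.1), and we know of no other proof of (1).

We instead draw the whole list of updates at once. Our contributions are these:

- We prove (1) with an explicit constant, protecting both features and labels. The bound does not depend on $\gamma$, the number of records, or the size of the feature space. The proof invokes no outside result.
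- We show that (2) is false, even without privacy, when time counts records read or bounded-precision oracle calls. We do not replace it with a polynomial bound.

Section 2 gives definitions and earlier work, and Section 3 gives the mechanism and its proof. Section 4 concerns running time and is not needed for that proof. Section 5 concludes.

## 2 Background and Related Work

### 2.1 Privacy

A dataset consists of records $(x_i,y_i)\in\mathcal X\times[0,1]$ for $i=1,\dots,n$. Two datasets are *neighbors* if they differ by adding, removing or replacing one record.

**Definition 1.** *Differential Privacy* [4]. A mechanism $\mathcal M$ is $(\epsilon,0)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]$ for all neighbors $D,D'$ and all events $E$.

Our algorithm is an instance of the *exponential mechanism* of McSherry and Talwar [10]. We include its short privacy proof.

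### 2.2 Fairness

Let $C$ be a nonempty finite collection of subsets of $\mathcal X$, called *groups*. Divide $[0,1]$ into *buckets* $[0,\gamma),[\gamma,2\gamma),\dots$, closing the last one at $1$. For a predictor $p:\mathcal X\to[0,1]$, a group $S$ and a bucket $I$ determine a *cell* $c$ with *residual* $r_c$:

$$c=\{i: x_i\in S,\ p(x_i)\in I\},\qquad r_c=\sum_{i\in c}\bigl(y_i-p(x_i)\bigr).$$

**Definition 2.** *Multicalibration*. A predictor is $(\alpha,\gamma)$-multicalibrated with minimum size $m$ if every cell satisfies

$$|r_c|\le\alpha\max(|c|,m).$$

The parameters are not formally defined in [6], so we take them from the proof given there. In that proof $\gamma$ acts as the bucket width, and the goal is average error at most $\alpha$ on every cell of at least $m$ training records.

Definition 2 gives this and also constrains smaller cells. In particular, if a group has $s\ge m$ records, all its cells have $|r_c|\le\alpha s$. If $s\ge m\lceil1/\gamma\rceil/\alpha$, all but an $\alpha$ fraction of its records lie in cells of size at least $m$. This is the bucketed form of the definition of Hébert-Johnson et al. [8].

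Two earlier ideas enter our proof. Correcting a miscalibrated cell lowers the squared loss [8]. Consequently, a near-minimizer of squared loss plus a penalty for model size is multicalibrated, as shown by Błasiok et al. [2]. The latter is the closest precedent for our argument. It does not apply directly, because a private sample need not be close enough to the minimum.

### 2.3 Privacy ∩ Fairness

Jagielski et al. [9] and Cummings et al. [3] combine privacy with fairness criteria based on error rates. In [8], privacy is a tool for generalization, while [6] treats it as a goal.

For the related problem of query release, Fitzsimons [7] and Zou [12] recently obtained square-root error under pure privacy. They also release lists of fixed-size updates. Both start from a sequential algorithm and modify it, by a likelihood envelope and by input smoothing respectively. Their bounds involve the logarithm of the universe size, which (1) does not allow.

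## 3 Our Approach

We weight each list of updates, favoring short lists with small loss. A miscalibrated list can be extended by one update that lowers its loss by $\alpha^2m$, which makes it much heavier. Deleting that update recovers the original list, so miscalibrated lists hold little of the total weight. This kind of comparison is known in statistical physics as a Peierls argument [11].

Naming a bucket in each update would put an extra $\ln(1/\gamma)$ under the square root in (1). We avoid it by reaching buckets with a cursor and by adding the worst violation to the loss.

The input predictor $p_0$, the collection $C$ and all parameters are public. Set

$$N=\left\lfloor\sqrt{\frac{m\epsilon}{24\ln(16|C|/\beta)}}\right\rfloor .$$

If $N=0$, output $p_0$. Otherwise let $\tau=1/N$, and keep all predictions on the grid $\{0,\tau,\dots,1\}$. List the buckets that contain a grid point in increasing order as $I_1,\dots,I_B$. Thus $B\le N+1$.

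A *word* is a finite string over the alphabet $\{\leftarrow,\rightarrow\}\cup(C\times\{-1,+1\})$, which has $K=2|C|+2\le4|C|$ letters. Algorithm 1 turns a word $w$ into a predictor $p_w$ without looking at the data. Here `clip` truncates to $[0,1]$.

**Algorithm 1 — Decoding a word**

```
decode(w):
    p := p0 rounded to the grid;  j := 1
    for each letter a of w, in order:
        if a = ← :       j := max(j − 1, 1)
        if a = → :       j := min(j + 1, B)
        if a = (S, σ) :  p := (λx. if x ∈ S ∧ p(x) ∈ I_j
                                   then clip(p(x) + στ) else p(x))
    return p
```

Define the loss, the worst violation, and the score by

$$L(p)=\sum_i\bigl(y_i-p(x_i)\bigr)^2,\qquad V(p)=\max_c\bigl(|r_c|-\tau\max(|c|,m)\bigr)_+,\qquad F(w)=L(p_w)+V(p_w),$$

where $z_+=\max(z,0)$. The mechanism outputs $p_w$ for a word drawn with probability $W(w)/Z$, where

$$W(w)=(2K)^{-|w|}e^{-\epsilon F(w)/8},\qquad Z=\sum_wW(w)\le\sum_{\ell\ge0}2^{-\ell}=2 .$$

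Algorithm 2 samples exactly this distribution, since each trial proposes $w$ with probability $\frac12(2K)^{-|w|}$. Only its output is released.

**Algorithm 2 — Private multicalibration**

```
repeat:
    w := empty word
    while a fair coin lands heads:
        append a uniformly random letter to w
    with probability exp(−ε F(w) / 8):
        return decode(w)
```

### 3.1 Exponential Mechanism Postprocessing

**Theorem 1.** *For all $\epsilon>0$, $m\ge1$, $\gamma\in(0,1]$ and $\beta\in(0,1)$, the mechanism is $(\epsilon,0)$-DP. On every dataset, with probability at least $1-\beta$ over the mechanism's coins, its output is*

$$\left(20\sqrt{\frac{\ln(16|C|/\beta)}{m\epsilon}},\ \gamma\right)$$

*multicalibrated with minimum size $m$.*

*Proof.* If $N=0$, the stated error exceeds $1$, so every predictor achieves it. Otherwise $2\tau$ is at most the stated error, because $\lfloor z\rfloor\ge z/2$ for $z\ge1$ and $4\sqrt{24}<20$. Call $w$ *bad* if $p_w$ is not $(2\tau,\gamma)$-multicalibrated.

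*Privacy.* Fix a word. Passing to a neighboring dataset changes $L$ by at most $1$, each $r_c$ by at most $2$, and each $|c|$ by at most $1$. So $F$ changes by at most $4$. Each $W(w)$, and hence $Z$, changes by a factor of at most $e^{\epsilon/2}$. Their ratio changes by a factor of at most $e^\epsilon$.

*Repairing a bad word.* Call a cell *violated* if $|r_c|>\tau\max(|c|,m)$. Updating such a cell with $\sigma=\operatorname{sign}(r_c)$ lowers $L$ by at least

$$2\tau|r_c|-\tau^2|c|\ge\tau^2m .$$

This follows by expanding the square, since clipping only brings a prediction closer to its label.

Given a bad word $w$, append letters by the following rule. While some cell is violated, walk the cursor straight to the lowest bucket that has a violated cell, and update one such cell. Since $L\ge0$, this stops after some number $t\ge1$ of updates. Let $u=u(w)$ be the appended string. The repair takes $V$ from more than $\tau m=N\tau^2m$ to $0$, so

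$$F(w)-F(wu)\ge(t+N)\tau^2m .$$

An update in $I_j$ moves predictions by at most one grid step. Cells in buckets below $I_{j-1}$ are therefore unchanged, and the cursor moves left at most once between consecutive updates. The cursor makes at most $N$ moves before the first update. After that it makes at most $t$ moves left, and hence at most $t+N$ moves right. Including the updates themselves, $|u|\le3t+2N\le3(t+N)$.

The score thus falls by at least $|u|\tau^2m/3$. By the choice of $N$,

$$\frac{W(w)}{W(wu)}\le\left(2Ke^{-\epsilon\tau^2m/24}\right)^{|u|}\le\left(\frac\beta2\right)^{|u|}.$$

*Counting.* On the bad words with $|u(w)|=\ell$, the map $w\mapsto wu(w)$ is injective, since deleting the last $\ell$ letters recovers $w$. These words therefore have total weight at most $(\beta/2)^\ell Z$. Hence

$$\Pr[w\text{ is bad}]\le\sum_{\ell\ge1}(\beta/2)^\ell\le\beta .\qquad\square$$

Theorem 1 gives (1) whenever $|C|/\beta\ge2$, since then $\ln(16|C|/\beta)\le5\ln(|C|/\beta)$.

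The remaining case, a single group $S$ with $\beta>1/2$, needs only a constant predictor. Put $r(v)=\sum_{x_i\in S}(y_i-v)$, and draw $v\in[0,1]$ with density proportional to $e^{-\epsilon|r(v)|/2}$. One record changes $r(v)$ by at most $1$, so this is $(\epsilon,0)$-DP. If the group has no records, $r=0$. Otherwise, on each side of the group's mean, $|r(v)|$ is a truncated exponential variable. So with probability at least $1-\beta$ the error is at most $\min(1,z)\le\sqrt z$, where $z=2\ln(1/\beta)/(m\epsilon)$.

We also obtain the size requirement of [6, Theorem 2], with the dependence on $\beta$ explicit.

**Theorem 2.** *For any $\alpha>0$, a minimum size $m\ge400\ln(16|C|/\beta)/(\alpha^2\epsilon)$ suffices for $(\epsilon,0)$-DP, $(\alpha,\gamma)$-multicalibration with probability $1-\beta$.*

*Proof.* Substitute into Theorem 1. $\square$

The algorithm of [6] does not meet this guarantee. Its proof allows only $O(1/\alpha)$ updates, reasoning that each has size at least $\alpha$ and that their sizes total at most $1$. But updates to different groups obey no such common bound.

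For a counterexample, take $\epsilon=1$, $p_0=0$, and $m$ disjoint groups of $m$ records each, all labeled $1$. For large $m$, their oracle permits at most $\lceil\sqrt m\rceil<m$ updates, each affecting one group. Some group keeps error $1$, although (1) tends to $0$ for fixed $\beta$.

## 4 Evaluation

Our evaluation concerns running time and is analytic. Since $F\le2n$, Algorithm 2 takes at most $e^{\epsilon n/4}$ trials in expectation. Its output is cheap to evaluate, because $\Pr[|w|\ge\ell]\le2^{-\ell}e^{\epsilon n/4}$. The training time is far above (2), but (2) is itself unattainable in the following two senses.

First, suppose that reading a record takes unit time. Place the $m$ members of a single group at random positions among $n$ records. Give them identical features and one common, uniformly random label in $\{0,1\}$. An algorithm that reads $Q$ records encounters a member with probability at most $Qm/n$. Otherwise it learns nothing about the label. Achieving error below $1/2$ with probability $3/4$ therefore needs $Q\ge n/(4m)$, whereas (2) does not grow with $n$.

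Second, suppose that time counts oracle calls, as it does in the proof in [6], and that a call may inspect the whole dataset.

**Theorem 3.** *Let $k=2^d$ with $d\ge1$, and let $C$ consist of the $2k$ rows and columns of $\mathcal X=\{1,\dots,k\}^2$. Fix $p_0$, $\gamma$ and an integer $m\ge1$. Suppose an algorithm, private or not, learns about the data only through its size $n$ and at most $Q$ oracle answers of $b$ bits each. If on every dataset it outputs a $(1/9,\gamma)$-multicalibrated predictor with probability at least $1/2$, then*

$$Qb\ge\frac{k\log_2k}{16}-1 .$$

*Proof.* Hold a $d$-round tournament among players $1,\dots,k$. In each round, pair players with identical win–loss sequences by a fixed rule, and decide each match by a fair coin. There are $T=kd/2$ matches. A player's *rank* is their final sequence read in binary, with wins as ones and the first round most significant. Every rank occurs once, and the winner of each match outranks its loser.

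Represent a match between $u<v$ by the point $x=(u,v)$, with label $y=0$ if $u$ loses and $y=1$ if $v$ loses. Include $m(8d)^\rho$ copies of this record, where $\rho$ is the loser's rank. A rank determines its player's number of losses, so $n$ does not depend on the coins.

Let $p$ be $(1/9,\gamma)$-multicalibrated. Every nonempty cell has at least $m$ records. Summing over buckets, each group's total residual is at most one ninth of its size in absolute value.

Let $A$ be the set of matches in row $u$ that $u$ lost, and suppose it is nonempty. These matches have label $0$ and a common number $M$ of copies. The row's other matches, at most $d$ of them, have losers of lower rank and contribute at most $M/8$ records in total. Thus

$$M\sum_{x\in A}p(x)-\frac M8\le\frac19\left(|A|+\frac18\right)M\le\frac{|A|M}{8},$$

which gives $\sum_A|y-p(x)|\le|A|/4$. The same argument, with $1-p$ in place of $p$, applies to the matches in column $v$ that $v$ lost. These sets partition the matches, so

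$$\sum_{\text{matches}}|y-p(x)|\le T/4.\tag{3}$$

Now fix any predictor before the tournament is played. Given the earlier results, each term of (3) lies in $[0,1]$ and has mean $1/2$. Azuma's inequality [1] says that a sum of $T$ martingale differences in $[-\frac12,\frac12]$ is at most $-s$ with probability at most $e^{-2s^2/T}$. So (3) holds with probability at most $e^{-T/8}$.

Once its own coins are fixed, the algorithm has at most $2^{Qb}$ possible outputs. A union bound gives $1/2\le2^{Qb}e^{-kd/16}$, and the claim follows. $\square$

To compare this with (2), fix $\gamma$, $\epsilon=1$ and $\beta=1/4$. Let $m$ be a sufficiently large constant multiple of $\ln|C|$, rounded up. Then (1) is at most $1/9$, and (2) is $O(|C|)$. A guess-and-check oracle that reports a cell's mean residual to within $\Theta(\alpha)$ needs only $O(1)$ bits per answer. Theorem 3 shows that $\Omega(|C|\log|C|)$ calls to it are necessary.

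Theorem 3 does not cover oracles that answer with unlimited precision, and we make no claim about (2) for them. The particular algorithm of [6], whose answers are real numbers, is ruled out by the counterexample in Section 3.1.

## 5 Conclusion

The privacy and calibration guarantee stated in [6] follows from one sample over lists of updates. Every miscalibrated list has a much heavier extension, so miscalibrated lists are rarely drawn. The stated running time fails in both models we considered. We leave open whether the error in Theorem 1 can be achieved under pure privacy in time polynomial in $n$, $|C|$ and $1/\gamma$.
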